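# Closed-form predictive distributions for species sampling come in three families

Claude

*Autonomous unpublished manuscript*

**Abstract**

Which nonparametric priors can be updated by a formula? Freer and Roy (2010) showed that the posterior of an exchangeable sequence is computable exactly when its predictive distributions are, and remarked that models with closed forms make up a narrow part of this class. We determine that part for species sampling models with an unbounded number of species. Call a prediction rule closed-form when it is a rational function of the species counts, of degree bounded independently of the number of species. We prove that, once enough species have been seen, every such rule arises by polynomial tilting and finite linear combination from one of three families: Pitman–Yor processes, Gnedin's models with finitely many species, and a family of improper mixtures of Brownian excursion partitions. The third family yields explicit proper priors that appear to be new. In each case we identify the posterior distribution.

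## 1 Introduction

Much of Bayesian nonparametrics rests on a few prediction rules. Suppose that $n$ observations have revealed $k$ species, with counts $n_1,\dots,n_k$. Under a Pitman–Yor prior (Pitman 1995; Pitman and Yor 1997), the next observation belongs to species $i$ with probability

$$\frac{n_i-\sigma}{n+\theta}. \tag{1}$$

The case $\sigma=0$ is the Dirichlet process. Gnedin (2010) found another exchangeable rule, in which this probability is

$$\frac{(n_i+1)(n-k+\gamma)}{n^2+\gamma n+\zeta}. \tag{2}$$

For most other priors in use, the known rules involve integrals, infinite series, or sums that grow with the data. Is this because we have not found the right formulas?

Freer and Roy (2010) settle the corresponding question for algorithms. Any computable prediction rule for an exchangeable sequence can be turned into a program for the posterior of its directing random measure, and conversely. They contrast this with the closed-form updates studied by Orbanz (2010), but they do not delimit the models that have closed forms.

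We do so for species sampling models. We allow the prediction rule to be any rational function of all the counts, with coefficients that depend arbitrarily on $k$, and require only that its degree stay bounded. The main result, Theorem 2, shows that there are exactly three sources of such rules. Two are (1) and (2). The third occurs only at $\sigma=1/2$, and its members are improper until they are tilted. Example 2 gives a proper prior of this kind.

The proof has two parts. In Section 3 we find all closed-form solutions of the recursion that defines Gibbs-type priors, with no positivity assumption, by following their zeros and poles as $k$ grows. In Section 4 we show that every closed-form rule is built from these solutions, and we recover the posterior. Section 5 compares this with earlier characterizations and shows that several standard priors have no closed-form rule.

## 2 Species sampling models

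### 2.1 Basic notions

Let $\nabla$ be the compact space of sequences $\pi_1\ge\pi_2\ge\dots\ge0$ with sum at most 1. A *species sampling model* (Pitman 1996) is an exchangeable sequence with directing random measure

$$\nu=\sum_j\pi_j\delta_{Y_j}+\Big(1-\sum_j\pi_j\Big)H.$$

Here $H$ is nonatomic, the $Y_j$ are i.i.d. from $H$, and the frequencies $\pi\in\nabla$ are random and independent of them.

We write $\mathbf n=(n_1,\dots,n_k)$ for a vector of positive integers, $n$ for its sum, and $e_i$ for the $i$th unit vector. Let $p(\mathbf n)$ be the probability that the ties among the first $n$ observations form a given partition with block sizes $\mathbf n$. This is the *exchangeable partition probability function* (EPPF). It is symmetric, $p(1)=1$, and

$$p(\mathbf n)=\sum_{i=1}^k p(\mathbf n+e_i)+p(\mathbf n,1). \tag{3}$$

Conversely, every nonnegative function with these properties is an EPPF (Kingman 1978; Pitman 1996). If $\mu$ is the law of $\pi$, then $p=\int p_\pi\,\mu(d\pi)$, where $p_\pi$ is the EPPF for fixed frequencies.

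The terms on the right of (3), divided by $p(\mathbf n)$, are the predictive probabilities. We call the model *unbounded* if $p(\mathbf n)>0$ for all $\mathbf n$, or equivalently if $\mathbf P\{\pi_k>0\}>0$ for all $k$.

The *degree* of a rational function is the larger of the total degrees of its numerator and denominator in lowest terms. Throughout, "bounded" means bounded independently of $k$, and $(x)_m=x(x+1)\cdots(x+m-1)$.

**Definition 1** (Closed-form rule). An unbounded model has a *closed-form rule* if, for all large $k$, the function $\mathbf n\mapsto p(\mathbf n+e_1)/p(\mathbf n)$ is a rational function of bounded degree whose denominator has no zeros at positive integer vectors.

This covers any fixed rational formula in $n_i$, $k$, $n$ and finitely many power sums of the counts, provided it is defined for all data.

### 2.2 Three families of weights

Fix a real number $\sigma<1$ and put $w(x)=\Gamma(x-\sigma)/\Gamma(1-\sigma)$.

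**Definition 2** (Gibbs weights). A *system of Gibbs weights of index $\sigma$* is a family of complex numbers $V_k(n)$, defined for all large $k$ and, given $k$, for all large $n$, such that

$$V_{k+1}(n+1)=V_k(n)-(n-\sigma k)V_k(n+1). \tag{4}$$

Equation (4) says that $p_V(\mathbf n)=V_k(n)\prod_i w(n_i)$ satisfies (3). EPPFs of this form are said to be of *Gibbs type* (Gnedin and Pitman 2006).

**Definition 3** (Basic systems). The *basic systems* are the following, with complex parameters $\theta,\alpha,\beta,\delta$.

- The *Pitman–Yor* systems, for any $\sigma$:
$$U_k(n)=\frac{\sigma^k\,\Gamma(k+\theta/\sigma)}{\Gamma(n+\theta)}.$$
When $\sigma=0$, the numerator is $\theta^k$ and $\theta\ne0$.
- The *Gnedin* systems, for $\sigma=-1$:
$$U_k(n)=\frac{\Gamma(k-\alpha)\,\Gamma(k-\beta)\,\Gamma(n-k+\alpha+\beta)}{\Gamma(n+\alpha)\,\Gamma(n+\beta)}.$$
- The *Brownian* systems, for $\sigma=1/2$:
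$$U_k(n)=\frac{4^{n-k}\,\Gamma(k-2\delta-1)\,\Gamma(n-k+\delta)}{\Gamma(2n-k-1)}.$$

Basic systems are *congruent* if they have the same index and family and their parameters differ by integers. The pair $\alpha,\beta$ is unordered.

In the three cases, (4) reduces to the identities

$$\begin{aligned}
(n-\sigma k)+(\theta+\sigma k)&=n+\theta,\\
(n+k)(n-k+\alpha+\beta)+(k-\alpha)(k-\beta)&=(n+\alpha)(n+\beta),\\
2(n-k+\delta)+(k-2\delta-1)&=2n-k-1.
\end{aligned}$$

The first two give (1) and (2), with $\gamma=\alpha+\beta$ and $\zeta=\alpha\beta$.

**Lemma 1.** *Two basic systems of the same index are congruent if and only if, for large $k$, their ratio is a rational function of $n$ of bounded degree.*

*Proof.* Congruent systems clearly have this property. For the converse, apply the duplication formula to $\Gamma(2n-k-1)$. The ratio is then a constant times a product of factors $\Gamma(n+c)^{\pm1}$. If such a product agrees with a rational function at large integers, then its factors cancel in pairs modulo $\mathbb Z$, as one sees from the quotient of its values at $n+1$ and $n$. So it equals that rational function on $\mathbb C$.

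A factor $\Gamma(n-k+c)$ has unboundedly many poles with real part greater than $2k/3$, where no other kind of factor has zeros or poles. Such a factor therefore occurs in neither system, or in both with the same $c$ modulo $\mathbb Z$. The remaining factors must also cancel modulo $\mathbb Z$. □

Basic systems need not be probabilities, but those we need are mixtures with respect to possibly infinite measures. Write $\mathrm{PD}(\sigma,\theta)$ for the law of $\pi$ under rule (1).

**Lemma 2.** *Let $U$ be a Gnedin or Brownian system, or a Pitman–Yor system with either $\sigma>0$ and $\theta$ real, or $\sigma=0$ and $\theta>0$. There is a measure $\mu_U$ on $\nabla$, possibly infinite and with a complex density, such that*

$$p_U(\mathbf n)=\int p_\pi(\mathbf n)\,\mu_U(d\pi).$$

*The integral converges absolutely whenever $k$ and $n-k$ are large enough.*

*Proof.* We describe $\mu_U$ up to a constant factor. For $\sigma=0$, take $\mathrm{PD}(0,\theta)$.

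For $0<\sigma<1$, let $S$ be the almost sure limit of $k/n^\sigma$, which is a function of $\pi$. If $\theta>-\sigma$, then $\mathrm{PD}(\sigma,\theta)$ has density $S^{\theta/\sigma}\Gamma(\theta+1)/\Gamma(\theta/\sigma+1)$ with respect to $\mathrm{PD}(\sigma,0)$ (Pitman 2006, Ch. 3). Hence

$$\sigma\int p_\pi(\mathbf n)\,S^{\theta/\sigma}\,d\mathrm{PD}(\sigma,0)=p_U(\mathbf n).$$

The Mellin transform of a positive measure is singular at each finite endpoint of its interval of convergence, so this identity extends to all $\theta>-\sigma k$.

For a Gnedin system and large $m$, give mass $\Gamma(m-\alpha)\Gamma(m-\beta)/(m!\,(m-1)!)$ to the ranked uniform distribution on $m$ frequencies summing to 1. That distribution has weights $m!\,(m-1)!/((m-k)!\,\Gamma(m+n))$. The sum over $m\ge k$ is $U_k(n)$, by Gauss's formula for ${}_2F_1(k-\alpha,k-\beta;n+k;1)$.

Finally, the ranked excursion lengths of a Brownian bridge conditioned on local time $\ell$ have index $1/2$ and weights

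$$\frac{2^{n-k}\ell^{k-1}}{\Gamma(2n-k-1)}\int_0^\infty t^{2n-k-2}e^{-t^2/2-\ell t}\,dt$$

for $n\ge2$ (Pitman 2003, §8). Integrating against $\ell^{-2\delta-1}d\ell$, first in $\ell$ and then in $t$, gives $2^{\delta-1}U_k(n)$. □

### 2.3 Tilting

For a symmetric function $p$ and $l\ge1$, define

$$(T_lp)(\mathbf n)=\sum_{i=1}^k p(\mathbf n+le_i)+p(\mathbf n,l).$$

Expanding $T_lT_mp$ shows that these operators commute. Since (3) reads $T_1p=p$, they preserve its solutions. For a polynomial $Q$, we abbreviate $Q(T_2,T_3,\dots)$ to $Q(T)$, and $Q(\sum_j\pi_j^2,\sum_j\pi_j^3,\dots)$ to $Q(\pi)$.

**Example 1.** For an EPPF, $(T_lp)(\mathbf n)$ is the probability of seeing the given partition and then $l$ further observations that all coincide. Thus $T_lp_\pi=(\sum_j\pi_j^l)\,p_\pi$ for $l\ge2$, and

$$Q(T)\,p_\pi=Q(\pi)\,p_\pi. \tag{5}$$

So applying $Q(T)$ multiplies the prior by the density $Q(\pi)$. When $Q$ is a monomial, this amounts, up to normalization, to conditioning on ties among a fixed number of unseen observations.

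## 3 Closed-form Gibbs weights

**Theorem 1.** *Let $V$ be a system of Gibbs weights of index $\sigma<1$. Suppose that, for all large $k$, the weights $V_k(n)$ are nonzero for large $n$, and $V_k(n+1)/V_k(n)$ is a rational function of $n$ of degree at most $D$. Then $V$ agrees, for all large $k$, with a finite linear combination of congruent basic systems.*

The proof occupies the rest of this section.

### 3.1 A normal form

We will write

$$V_k(n)=\lambda^nP_k(n)\,\frac{\prod_{a\in A_k}\Gamma(n-a)}{\prod_{b\in B_k}\Gamma(n-b)},$$

where $\lambda\neq0$, $P_k$ is a polynomial, and $A_k,B_k$ are finite multisets of complex numbers satisfying

$$A_k\cap B_k=\emptyset,\qquad P_k(a)\ne0\ \ (a\in A_k),\qquad P_k(b+1)\ne0\ \ (b\in B_k). \tag{6}$$

At the initial value of $k$, take $P_k$ constant and read the other data from $V_k(n+1)/V_k(n)$ in lowest terms.

Put $N_k(n)=\prod_{a\in A_k}(n-a)$ and $M_k(n)=\prod_{b\in B_k}(n-b)$. By (4), $V_{k+1}$ has a representation with multisets $A_k+1$ and $B_k$ and the polynomial $\tilde P_k$ given by

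$$\lambda\tilde P_k(n+1)=M_k(n)P_k(n)-\lambda(n-\sigma k)N_k(n)P_k(n+1). \tag{7}$$

By (6), $\tilde P_k(a+1)\ne0$ for $a\in A_k$. For $b\in B_k$, we have $\tilde P_k(b+1)=0$ only if $b=\sigma k$.

We restore (6) in two steps. As long as the polynomial vanishes at some $b+1$, divide it by $n-b-1$ and *move* $b$ to $b+1$. Then cancel any elements common to the two multisets. This defines $P_{k+1}$, $A_{k+1}$ and $B_{k+1}$. Note that $P_{k+1}$ divides $\tilde P_k$, and that only an element at $\sigma k$ can start to move.

**Lemma 3.** *The degrees of $P_k$ and $\tilde P_k$ are bounded.*

*Proof.* Drop the index $k$, and let $G(n)=\gcd(P(n),P(n+1))$. By (6),

$$\frac{V(n+1)}{V(n)}=\lambda\,\frac{N(n)\,P(n+1)/G(n)}{M(n)\,P(n)/G(n)}$$

is in lowest terms. Hence $\deg(P/G)\le D$, and $\tilde P(n+1)=G(n)E(n)$ for a nonzero polynomial $E$ of degree at most $D+1$.

An *$m$-run* of a polynomial is a maximal progression $[l,r]=\{l,l+1,\dots,r\}$ of roots of multiplicity at least $m$. Counting over all $m\ge1$, the polynomial $P$ has $\deg(P/G)\le D$ runs, and their total size is $\deg P$. So it suffices to bound the size of a run.

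Let $[l',r']$ be an $m$-run of $\tilde P$. Apart from at most $D+1$ points that come from roots of $E$, each of its points lies in $[l+1,r]$ for some $m$-run $[l,r]$ of $P$. Suppose there is such a point. Then $[l+1,r]\subseteq[l',r']$.

At $n=l-1$, condition (6) gives $M(n)\ne0$. So the first term of (7) vanishes there to order less than $m$, and the second to order at least $m$. Thus $l'=l+1$. In particular $[l,r]$ is unique, and $r'-r\le D+1$.

At $n=r$, condition (6) gives $N(n)\ne0$. The same comparison, with the two terms exchanged, shows that $r'=r$ unless $r=\sigma k$.

Every run of $\tilde P_k$ is therefore of one of three kinds:

1. it has at most $D+1$ points;
2. it is $[l+1,r]$ for a run $[l,r]$ of $P_k$;
3. it is $[l+1,r']$ for a run $[l,\sigma k]$ of $P_k$, with $r'\le\sigma k+D+1$.

We claim that every run $[l,r]$ of $P_k$ satisfies

$$\min(\operatorname{Re}r,\sigma k)-\operatorname{Re}l\le D+1\qquad\text{and}\qquad r-l\le2D+2.$$

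There are no runs initially. Assume the claim at $k$. Runs of the first kind satisfy both bounds at $k+1$. For the other two kinds, the first bound persists because $l$ increases by 1, while the minimum increases by at most $\max(\sigma,0)<1$. The second bound is clear for the second kind, and for the third kind it follows from the first bound at $k$. Both bounds pass to subprogressions, and hence to the runs of $P_{k+1}$. □

### 3.2 Counting roots

Each cancellation shrinks $A_k$, so eventually none occurs. From then on $A_k$ consists of a constant number $t$ of points, each of the form $k+\text{constant}$. Of the elements of $B_k$, say that $h$ are eventually fixed and that $g$ move infinitely often. Call the latter *mobile*.

A mobile element moves to the right, always starting from the current value of $\sigma k$. So $g\ge1$ forces $\sigma>0$. By Lemma 3, the distance moved in one step is at most some constant $C$. Considering its previous and next moves, we see that a mobile element $b\in B_k$ satisfies

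$$\sigma k\le b\le\sigma k+C \tag{8}$$

for large $k$.

**Lemma 4.** *We have $\lambda=1$, and one of the following holds:*

*(i) $(t,h,g)=(0,1,0)$;*

*(ii) $(t,h,g)=(1,2,0)$ and $\sigma=-1$;*

*(iii) $(t,h,g)=(1,0,2)$ and $\sigma=1/2$, with one mobile element in $\mathbb Z$ and the other in $\mathbb Z+\frac12$.*

*Proof.* We use the following consequence of the argument principle. Take two sequences of polynomials of bounded degree whose roots converge in the Riemann sphere. Suppose their ratios, after multiplication by constants, converge locally uniformly off a finite set to a nonzero polynomial $\Pi$. Then the finite limits of the roots of the numerators are those of the denominators together with the roots of $\Pi$, counting multiplicity.

Fix $L$. Let $k\to\infty$ along a subsequence on which the roots of $P_{k+i}$ and $\tilde P_{k+i}$, divided by $k$, converge for $0\le i\le L$. Off a finite set of $x$, we have $P_{k+i}(kx+1)/P_{k+i}(kx)\to1$. With $d=\max(h+g,t+1)$, equation (7) gives

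$$\frac{\lambda\tilde P_{k+i}(kx+1)}{k^dP_{k+i}(kx)}\to\Pi(x):=\mathbf 1_{\{h+g=d\}}\,x^h(x-\sigma)^g-\mathbf 1_{\{t+1=d\}}\,\lambda(x-\sigma)(x-1)^t.$$

Suppose first that $\Pi=0$. Then $t=0$, $\lambda=1$ and $h+g=1$. If $g=1$, then (7) gives $\deg\tilde P_k\le\deg P_k$, so the degree of $P_k$ never rises and falls infinitely often. This is impossible, so (i) holds.

Now suppose that $\Pi\ne0$. Each of the $L$ steps adds the roots of $\Pi$ to the limiting multiset of roots. By (8), the moves remove $g\sigma L+O(1)$ roots in all, each with limit $\sigma$. Neither the $O(1)$ term nor the bound of Lemma 3 depends on $L$. Taking $L$ large, we conclude that

$$\Pi(x)=\kappa\,(x-\sigma)^{g\sigma},\qquad\kappa\ne0.$$

If $h+g>t+1$, then $\Pi$ has degree $h+g>g\sigma$, a contradiction. If $h+g<t+1$, then $t=0$ because $\Pi(1)\neq0$. Hence $g=0$, although $\Pi$ has degree 1. So $h+g=t+1$.

If $g=0$, then $x^{t+1}-\kappa=\lambda(x-\sigma)(x-1)^t$. The left side is monic with simple roots, so $\lambda=1$ and $t\le1$. When $t=1$, the coefficient of $x$ gives $\sigma=-1$. These are cases (i) and (ii).

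If $g\ge1$, then $\Pi(\sigma)=0$, so $g\sigma\ge1$ and $g\ge2$. The root $\sigma$ of $\Pi$ is then simple. Thus $g\sigma=1$ and

$$x^h(x-\sigma)^{g-1}=\kappa+\lambda(x-1)^t.$$

The right side has simple roots, so $g=2$, $\sigma=1/2$ and $h\le1$. Also $\lambda=1$. The coefficient of $x$ excludes $h=1$.

It remains to locate the two mobile elements, which lie in $\frac12\mathbb Z$. Fix $L$ again. Pass to a subsequence of even $k$ on which the roots, now translated by $-k/2$ and not rescaled, converge. For $n=k/2+y$ with $y$ bounded, $M_{k+i}(n)$ is bounded by (8), and $N_{k+i}(n)\sim-k/2$. So (7) gives

$$\frac2k\,\frac{\tilde P_{k+i}(n+1)}{P_{k+i}(n+1)}\to y-\frac i2$$

off a finite set. The steps thus add limiting roots alternately in $\mathbb Z$ and in $\mathbb Z+\frac12$. A move removes only roots in the class of the moving element. If one class contained no mobile element, then at least $\lfloor L/2\rfloor$ roots would accumulate in it, contradicting Lemma 3. □

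*Proof of Theorem 1.* By (4), $V_k$ determines all later weights. So it suffices to match $V_k$ with a combination of congruent basic systems at one large $k$.

In case (i), $V_k(n)=P_k(n)/\Gamma(n+\theta)$. This is a combination of the functions $1/\Gamma(n+\theta-i)$ for $0\le i\le\deg P_k$, which are multiples of Pitman–Yor weights. When $\sigma=0$, a term with $\theta-i=0$ disappears at the next step of (4).

In case (ii),

$$V_k(n)=P_k(n)\,\frac{\Gamma(n-k+\gamma)}{\Gamma(n+\alpha)\Gamma(n+\beta)}$$

for some $\alpha,\beta,\gamma$, and

$$P_{k+1}(n+1)=(n+\alpha)(n+\beta)P_k(n)-(n+k)(n-k+\gamma)P_k(n+1).$$

If $P_k$ has degree $d$, then the coefficient of $n^{d+1}$ on the right is $\alpha+\beta-\gamma-d$ times its leading coefficient. Since the degrees are bounded, $P_k$ has degree $d=\alpha+\beta-\gamma$ for arbitrarily large $k$.

For $0\le i\le d$, the Gnedin system with parameters $(\alpha-i,\beta)$ corresponds to a nonzero multiple of the polynomial $(n+\alpha-i)_i\,(n-k+\gamma)_{d-i}$. Evaluating these polynomials at $n=1-\alpha,\dots,d+1-\alpha$ gives a triangular matrix whose diagonal is nonzero for large $k$. So they span the polynomials of degree at most $d$.

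In case (iii), (8) shows that the mobile elements exceed $k/2$ and $(k+1)/2$ by bounded nonnegative integers. By the duplication formula, $V_k(n)$ is a polynomial of bounded degree times $4^{n-k}\Gamma(n-k+\delta)/\Gamma(2n-k-1)$, for some $\delta$. Expanding this polynomial in the basis $(n-k+\delta)_i$ gives a combination of Brownian systems with parameters $\delta+i$. □

## 4 Closed-form prediction and posterior analysis

We now drop the Gibbs form. The predictive probability of a species may depend on all the counts.

**Theorem 2** (Classification of closed-form rules). *An unbounded species sampling model with EPPF $p$ has a closed-form rule if and only if there are congruent basic systems $U^1,\dots,U^r$ and polynomials $Q_1,\dots,Q_r$ such that*

$$p(\mathbf n)=\sum_{j=1}^r\big(Q_j(T)\,p_{U^j}\big)(\mathbf n) \tag{9}$$

*for every $\mathbf n$ with sufficiently many entries.*

*Take the $U^j$ distinct and the $Q_j$ nonzero. If the systems are Pitman–Yor, then $\sigma\ge0$ and their parameters $\theta$ are real, and positive if $\sigma=0$.*

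For fixed $k$, the right side of (9) is a meromorphic function on $\mathbb C^k$. The equation means that this function extends holomorphically to each positive integer vector, with value $p(\mathbf n)$.

### 4.1 Separating the counts

Suppose that the rule has degree at most $D$, where $D\ge2$, and take $k\ge2D+2$ large. Let $s_l=\sum_i n_i^l$ and $s=(s_1,\dots,s_D)$, so that $s_1=n$.

In lowest terms, the numerator and denominator of $p(\mathbf n+e_1)/p(\mathbf n)$ are symmetric in $n_2,\dots,n_k$. Otherwise both would be alternating and would share a factor. Hence

$$p(\mathbf n+e_i)/p(\mathbf n)=F_k(n_i;s)$$

for a rational function $F_k$. The variables $s_1,\dots,s_D,n_1,\dots,n_{D+2}$ are algebraically independent.

Increasing a count from $x$ to $x+1$ adds $\Delta(x)=((x+1)^l-x^l)_{l\le D}$ to $s$. Appending a count of 1 adds $\mathbf 1=(1,\dots,1)$. We call $s_2,s_3,\dots$ the *higher sums*.

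**Lemma 5.** *There are rational functions $f_k,a_k,R_k$, of degree at most $D$ in the counts, such that*

$$F_k(x;s)=f_k(x)\,a_k(s_1)\,\frac{R_k(s+\Delta(x))}{R_k(s)}.$$

*Here $f_k$ is monic, and every irreducible factor of $R_k$ involves a higher sum.*

*Proof.* Drop the index $k$. Computing $p(\mathbf n+e_1+e_2)/p(\mathbf n)$ in two ways gives

$$F(x;s)\,F(y;s+\Delta(x))=F(y;s)\,F(x;s+\Delta(y)). \tag{10}$$

If a polynomial $Z(x,s)$ involves a higher sum, then $Z(x,s+\Delta(y))$ involves $y$. Otherwise $\sum_{l\ge2}\Delta_l'(y)\,\partial Z/\partial s_l=0$, and the polynomials $\Delta_l'$ for $l\geq2$ are linearly independent.

Write $F=F_0(x,s_1)F_1(s)F_2(x,s)$. Here $F_1$ collects the irreducible factors that involve a higher sum but not $x$, and $F_2$ collects those that involve both. In (10), compare the irreducible factors that involve $x$ and a higher sum but not $y$. On the left their product is $F_2(x,s)F_1(s+\Delta(x))$, and on the right there are none. So this product is constant.

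Take $R=1/F_1$. Then (10) reduces to the statement that $F_0(x,n)/F_0(y,n)$ is invariant under $n\mapsto n+1$. This ratio is therefore independent of $n$, so $F_0$ factors as claimed. □

A polynomial in the higher sums, with coefficients that are functions of $n$ and $k$, has a *weight*, obtained by giving $s_l$ weight $l$.

**Lemma 6.** *There is a real $\sigma<1$ such that, for all large $k$,*

$$p(\mathbf n)=v_k(n)\,R_k(s)\prod_i w(n_i), \tag{11}$$

*in the same sense as (9). Here $R_k$ is a polynomial of bounded degree, and $v_k$ is a constant times an exponential times a product of factors $\Gamma(n+c)^{\pm1}$. For large integers $n$, the ratios $v_k(n+1)/v_k(n)$ and $v_{k+1}(n+1)/v_k(n)$ are rational functions of bounded degree.*

*Proof.* Let $q=p(\mathbf n,1)/p(\mathbf n)=1-\sum_iF_k(n_i;s)$, and put $J=q\,R_k(s)/R_{k+1}(s+\mathbf 1)$. This is a nonzero symmetric rational function of $\mathbf n$. By Lemma 5,

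$$\frac{J(\mathbf n+e_i)}{J(\mathbf n)}=\frac{f_{k+1}(n_i)}{f_k(n_i)}\cdot\frac{a_{k+1}(n+1)}{a_k(n)}. \tag{12}$$

Consider the irreducible factors of $J$ that are polynomials neither in a single $n_i$ nor in $n$. By (12), their product is invariant under every shift, so it is constant. Thus $J=b_k(n)\prod_iu(n_i)$, with $b_k$ and $u$ rational and $u$ monic. Writing $\psi(x)=f_k(x)R_k(s+\Delta(x))$, we obtain

$$R_k(s)-a_k(n)\sum_i\psi(n_i)=b_k(n)\,R_{k+1}(s+\mathbf 1)\prod_iu(n_i). \tag{13}$$

Differentiate (13) with respect to $n_i$. The dependence through $s$ contributes a polynomial in $n_i$, of degree less than $D$, whose coefficients do not depend on $i$. Writing $c\ne0$ for the right side of (13), we get one polynomial $\rho$ of degree less than $D$ with

$$a_k(n)\,\psi'(x)+c\,\frac{u'(x)}{u(x)}=\rho(x)\qquad\text{at }x=n_1,\dots,n_k.$$

The functions $\psi',u'/u,1,x,\dots,x^{D-1}$ span a space of dimension $m\le D+2$ over $\mathbb C(s)$. A basis of this space, evaluated at the independent variables $n_1,\dots,n_m$, gives an invertible matrix. So the relation holds identically in $x$.

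Neither $\psi'$ nor $\rho$ has a nonzero residue. Hence $u=1$, and $\psi$ is a polynomial in $x$. By (12), $f_{k+1}=f_k$, and we call this function $f$. Every irreducible factor of $R_k(s+\Delta(x))$ involves both $x$ and a higher sum, so none cancels against $f$. Therefore $f$ and $R_k$ are polynomials. Comparing coefficients in (13) shows that $b_k$ has bounded degree.

Suppose that $\deg f\ge2$. Since $\Delta_l$ has degree $l-1$, Taylor expansion shows that $\sum_if(n_i)R_k(s+\Delta(n_i))$ has weight exactly $\deg f$ more than $R_k$. By (13), the weight of $R_k$ then increases at every step, which is impossible. So $f=1$ or $f(x)=x-\sigma$.

In the second case, fix $n_1=x$ and $n_2=y$, and let the other counts tend to infinity along a generic integer ray. Positivity of the predictive probabilities shows that $f(x)$ and $f(y)$ are nonzero, and $F_k(x;s)/F_k(y;s)\to f(x)/f(y)$. So $(x-\sigma)/(y-\sigma)>0$ for all positive integers $x,y$. Thus $\sigma$ is real and less than 1. In the first case, put $w=1$ for the moment.

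Choose $v_k$ of the stated form with $v_k(n+1)=a_k(n)v_k(n)$, and let $\Phi$ be the right side of (11). Then $\Phi(\mathbf n+e_i)=F_k(n_i;s)\Phi(\mathbf n)$ as meromorphic functions. Scale $v_k$ so that $\Phi=p$ at one integer vector where $\Phi$ is holomorphic and nonzero. Since $F_k$ is holomorphic and nonzero at all positive integer vectors, (11) propagates to all of them. It follows that $v_{k+1}(n+1)/v_k(n)=b_k(n)$ for large $n$.

It remains to exclude $f=1$. By (12), the limit of $a_k(n)$ as $n\to\infty$ does not depend on $k$. If $f=1$, then all $k$ probabilities $F_k(n_i;s)$ tend to this limit along a generic ray, so it lies in $[0,1/k]$ for every large $k$. The limit is therefore 0, and $p(m,\dots,m)$ decays faster than exponentially in $m$. This contradicts $p(m,\dots,m)\ge\mathbf E\,\pi_k^{km}$. □

### 4.2 Removing the tilt

*Proof of Theorem 2.* Suppose the rule has a closed form. Let $\mathcal C$ be the space of solutions of (3), for large $k$ and then large $n$, that have the form $v_k(n)\prod_iw(n_i)$ times a polynomial in the higher sums. We require this polynomial to have bounded weight, and its coefficients to be rational in $n$ of bounded degree. By Lemma 6, $p\in\mathcal C$.

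We show that each element of $\mathcal C$ has the form (9), by induction on the largest weight $d$ that occurs for infinitely many $k$. If no weight does, the element vanishes for large $k$.

Let $Z$ be a monomial of weight $d$ in the higher sums, and let $c_k(n)$ be its coefficient, including the factor $v_k(n)$. The leading term of $(x-\sigma)\Delta_l(x)$ is $lx^l$. So, modulo terms of lower weight,

$$\sum_i(n_i-\sigma)Z(s+\Delta(n_i))\equiv(n-\sigma k+d)\,Z(s),\qquad Z(s+\mathbf 1)\equiv Z(s).$$

The coefficient of $Z$ in (3) therefore gives

$$c_k(n)=(n+d-\sigma k)\,c_k(n+1)+c_{k+1}(n+1).$$

Thus $V_k(n)=c_k(n-d)$ is a system of Gibbs weights. Either it vanishes for all large $k$, or Theorem 1 expresses it through basic systems. The ratio of each of these systems to $v_k$ is rational of bounded degree. By Lemma 1, all basic systems that arise in the induction are congruent.

For $l\ge2$, the operator $T_l$ sends a term $c_k(n)Z(s)\prod_iw(n_i)$ to $c_k(n+l)\,s_lZ(s)\prod_iw(n_i)$, plus terms of lower weight. It preserves $\mathcal C$, by the last statement of Lemma 6. Hence $Z(T)p_V$ lies in $\mathcal C$, and its only term of weight at least $d$ is $c_k(n)Z(s)\prod_iw(n_i)$. Subtracting this function for each $Z$ of weight $d$ completes the induction.

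This proves (9) for large $k$ and large $n$. As in the proof of Lemma 1, the ratio of the meromorphic functions in (9) and (11) is rational. It is therefore identically 1, and (9) holds at every $\mathbf n$ with $k$ large.

Conversely, (9) expresses $p$ as $p_{U^1}$ times a rational function of bounded degree. So $p(\mathbf n+e_1)/p(\mathbf n)$ is rational of bounded degree. It is holomorphic at positive integer vectors, so its reduced denominator has no zeros there.

For the last statement, let $U^1$ be the system whose parameter $\theta$ has least real part. For large $k$, choose a positive rational probability vector $x\in\mathbb R^k$ with $Q_1(x)\ne0$. Let $n\to\infty$ with $\mathbf n=nx$. At both $\mathbf n$ and $(\mathbf n,1)$, the ratio of $Q_j(T)p_{U^j}$ to $p_{U^j}$ tends to $Q_j(x)$, and $p_{U^j}/p_{U^1}\to0$ for $j\ne1$. Hence

$$n\,\frac{p(\mathbf n,1)}{p(\mathbf n)}\to\theta+\sigma k.$$

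This limit is nonnegative for all large $k$, which gives the stated restrictions. □

A closed-form rule therefore comes with an explicit posterior.

**Corollary 1.** *Let $p$ be as in Theorem 2, and let $\mu$ be the prior law of $\pi$. There is a $k_1$ such that, whenever $k\ge k_1$ and $n-k\ge k_1$, the posterior law of $\pi$ given a sample with counts $\mathbf n$ is*

$$\frac{p_\pi(\mathbf n)}{p(\mathbf n)}\sum_{j=1}^rQ_j(\pi)\,\mu_{U^j}(d\pi).$$

*In particular, $\mu=\sum_jQ_j\,\mu_{U^j}$ on the set $\{\pi_{k_1}>0\}$.*

*Proof.* The operators $T_l$ evaluate a function only at vectors for which $k$ and $n-k$ are no smaller. So for large $k_1$, equations (5) and (9) and Lemma 2 give

$$\int Q(\pi)p_\pi(\mathbf n)\,d\mu=(Q(T)p)(\mathbf n)=\sum_j\int Q(\pi)Q_j(\pi)p_\pi(\mathbf n)\,d\mu_{U^j}$$

for every polynomial $Q$. The functions $Q(\pi)$ are continuous on $\nabla$ and separate points. By the Stone–Weierstrass theorem, the two finite measures agree. For the last claim, take $\mathbf n=(2,\dots,2)$. □

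The Brownian family does contain proper priors once it is tilted.

**Example 2.** Take $\delta=-1/2$, which mixes over the local time $\ell$ with Lebesgue measure, and tilt by $\sum_j\pi_j^2$. Put

$$W(\mathbf n)=4(2n-2k+1)\sum_in_i^2+k(k+1).$$

After normalization, $T_2p_U$ is

$$p(\mathbf n)=\frac{4^{n-k}\,(\tfrac12)_{n-k}\,(k-1)!}{(2n-k+2)!}\;W(\mathbf n)\prod_i(\tfrac12)_{n_i-1}.$$

This function is positive and symmetric, satisfies (3), and has $p(1)=1$, so it is an EPPF. For instance, $p(2)=5/12$ and $p(1,1)=7/12$. The predictive probabilities of species $i$ and of a new species are

$$\frac{(2n_i-1)(2n-2k+1)}{(2n-k+3)(2n-k+4)}\cdot\frac{W(\mathbf n+e_i)}{W(\mathbf n)}\qquad\text{and}\qquad\frac{k}{2n-k+3}\cdot\frac{W(\mathbf n,1)}{W(\mathbf n)}.$$

The first $n$ observations are all distinct with probability $(n+5)/((n+1)(n+2))$. For any combination (9) of Pitman–Yor systems, this probability decays at least exponentially.

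## 5 Related work

Earlier characterizations of species sampling models restrict which statistics the rule may use, in the tradition of Johnson's sufficientness postulate. Fortini and Petrone (2024) survey this line of work. Zabell (1997) and Kerov (2006) characterize the Pitman–Yor family by conditions of this kind, and Lee et al. (2013) do so for the Dirichlet process. Gnedin and Pitman (2006) and Bacallado et al. (2017) characterize Gibbs-type priors, an infinite-dimensional class whose weights are in general given by integrals or series. Gnedin (2010) obtained (2) from weights that factor into functions of $k$, $n-k$ and $n$. Theorem 2 assumes neither a sufficient statistic nor a factorization.

The Brownian weights for fixed local time are due to Pitman (2003), and Ho, James, and Lau (2021) express other mixtures through special functions. We have not found the Brownian systems or Example 2 in the literature.

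Several ideas in the proofs are borrowed. The normal form (6) is a weak version of the one used in symbolic summation (Gosper 1978; Petkovšek 1992). Lemma 5 is a symmetric analogue of the Ore–Sato theorem (see Chen and Koutschan 2019, Thm. 7). The algebra of power sums on $\nabla$, filtered by weight, is a standard tool (see, e.g., Petrov 2009).

De Blasi et al. (2015) ask whether Gibbs-type priors are the most natural generalization of the Dirichlet process. Theorem 2 shows that, up to tilting, the Gibbs form is forced by the existence of a closed-form rule. It also shows how few Gibbs-type priors have one.

**Corollary 2.** *Suppose an unbounded Gibbs-type prior of index $\sigma$ has a closed-form rule. Then there is a $k_1$ such that the following hold on $\{\pi_{k_1}>0\}$.*

*(a) If $\sigma<0$, then $\sigma=-1$, and the probability of exactly $m$ species is asymptotic to a constant times a power of $m$.*

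*(b) If $\sigma=0$, the prior is a finite mixture of Dirichlet processes.*

*(c) If $\sigma>0$, its density with respect to $\mathrm{PD}(\sigma,0)$ is a finite linear combination of powers of $S$.*

*Proof.* Theorem 1 gives (9) with constant $Q_j$, and we apply Corollary 1. Brownian systems cannot occur. The local time is a function of $\pi$, and it would have a density equal to a power of $\ell$ times a nonzero Laurent polynomial, which is not integrable on $(0,\infty)$.

If $\sigma<0$, the last statement of Theorem 2 leaves only Gnedin systems. For large $m$, the probability of $m$ species is then a nonzero rational function of $m$ times $\Gamma(m-\alpha)\Gamma(m-\beta)/(m!\,(m-1)!)$. This gives (a). Parts (b) and (c) follow from the measures in Lemma 2 and the mutual singularity of the laws $\mathrm{PD}(0,\theta)$. □

So there is no closed-form rule for a symmetric Dirichlet prior with a Poisson or geometric number of components (Miller and Harrison 2018), for a Dirichlet process with a gamma prior on its concentration, or for the normalized inverse Gaussian process. With computable hyperparameters, all three have computable predictive probabilities. They are concrete instances of the gap between computability and closed form noted by Freer and Roy (2010).

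Theorem 2 has two limits. It describes the rule only once $k$ is large, so it says nothing about a component of the prior with boundedly many species. It also does not list the coefficients for which (9) is positive. Within these limits the list of families is complete, and any other unbounded species sampling model needs a rule that is not rational or whose degree grows with the number of species.
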